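\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\sV}{\mathsf V}
\newcommand{\sH}{\mathsf H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\ran}{ran}

\title{Regression driven by a Gaussian sheet\\ observed on an arbitrary planar domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the maximum likelihood estimator of the coefficients of $Z=m_1g_1+\cdots+m_pg_p+U$, where $U$ is a Wiener or an Ornstein--Uhlenbeck sheet and $Z$ is observed on an arbitrary open connected set $G$ in the plane. The most general earlier formula needs a domain bounded by four monotone arcs and twice continuously differentiable regressors. Here $G$ is unrestricted, and the condition on the regressors is necessary and sufficient. The estimator is built from an area integral and a series of boundary integrals, whose weights come from averaging alternately over vertical and horizontal segments outside $G$. On every Lipschitz domain the series converges geometrically, and the condition on the regressors is the finiteness of three integrals. On every domain between two continuous graphs we obtain the estimator in closed form.
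\end{abstract}

\section{Introduction}

The standard Wiener sheet $W$ is the centred Gaussian field on the positive quadrant with covariance $(s\wedge s')(t\wedge t')$. It is a basic model for noise indexed by two variables, such as two spatial coordinates, or time and maturity.

Two relatives of $W$ are also in common use. The stationary Ornstein--Uhlenbeck sheet with parameters $\alpha,\beta,\sigma>0$ is the centred Gaussian field on $\R^2$ with covariance
\begin{equation}\label{ou1}
\frac{\sigma^2}{4\alpha\beta}\,\e^{-\alpha|s-s'|-\beta|t-t'|}.
\end{equation}
The zero start Ornstein--Uhlenbeck sheet, for which $\alpha$ and $\beta$ may be any real numbers, is
\begin{equation}\label{ou2}
\sigma\int_0^s\!\!\int_0^t \e^{\alpha(x-s)+\beta(y-t)}\,\dd W(x,y),\qquad s,t>0.
\end{equation}

Let $U$ be one of these three fields, with known parameters. We observe
\begin{equation}\label{model}
Z(s,t)=m_1g_1(s,t)+\cdots+m_pg_p(s,t)+U(s,t),\qquad (s,t)\in G,
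\end{equation}
with given regressors $g_k$, and look for the maximum likelihood estimator (MLE) of $\mathbf m=(m_1,\dots,m_p)^\top$.

By the Cameron--Martin theorem, the likelihood is governed by the reproducing kernel norm of the covariance restricted to $G$ \cite{bog,parzen}. The general theory does not say how to compute this norm from the values of a function on $G$, or when it is finite. Explicit answers have been found for a few shapes. Arat\'o \cite{arato} estimated the constant mean of a Wiener sheet on a special domain through stochastic partial differential equations. Baran, Pap and van Zuijlen \cite{bpz04} weakened his assumptions by discrete approximation. They also treated Ornstein--Uhlenbeck sheets on rectangles \cite{bpz03}, and the Wiener sheet with one regressor on a domain bounded by four monotone arcs \cite{bpz11}. The closest result to ours is that of Baran and Sikolya \cite{bs}, who solved the problem on the latter domains for all three sheets and for $p$ twice continuously differentiable regressors. Dette, Pepelyshev and Zhigljavsky \cite{dpz} studied separable covariances on product sets. The connected domains for which these papers allow general regressors meet each horizontal and each vertical line in an interval. This excludes holes, and bays across which such a line leaves the domain and returns.

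We remove all assumptions on the domain. Theorem \ref{main} gives the likelihood and the MLE on every open connected set, together with a necessary and sufficient condition on the regressors. In this generality the answer is an explicit series. Theorem \ref{john} shows that the series converges geometrically on a class of domains containing all Lipschitz domains, and simplifies the condition there. Theorem \ref{closed} gives a closed form on every domain between two continuous graphs, and isolates the contribution of holes. It contains the main formula of \cite{bs}. Theorem \ref{ou} covers the Ornstein--Uhlenbeck sheets. The new terms are nonlocal: they couple boundary points that face each other across a hole or a bay.

Several ingredients come from elsewhere. Vertical and horizontal shadows of the boundary were used by Dalang and Russo \cite{dr} and by Dalang and Walsh \cite{dw} in their work on prediction and on the Markov property of the sheet. Alternating projections are due to von Neumann \cite{vn}. Their use for sums of subspaces appears in Aronszajn \cite{aron}, and in statistics in the algorithm of Breiman and Friedman \cite{bf}. The geometric rate is a closed range property, of the kind proved for the planar X-ray transform by Boman \cite{boman}. We derive the version we need from the solvability of the divergence equation \cite{adm}.

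Section \ref{sec:ex} contains examples, and the Appendix contains the proofs.

\section{Models and estimators}

Put $\R_+=(0,\infty)$ and $L^2=L^2(\R_+^2)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A \emph{domain} is a nonempty open connected set. For $z=(s,t)$ let $\chi_z$ be the indicator of $(0,s]\times(0,t]$, and put $\cI\varphi(z)=\langle\varphi,\chi_z\rangle$ for $\varphi\in L^2$.

We begin with $U=W$ and a domain $G\subset\R_+^2$. A continuous function $g$ on $G$ is \emph{admissible} if the laws $\mathsf P_{W+g}$ and $\mathsf P_W$ on $C(G)$ are equivalent. Otherwise these laws are singular.

A \emph{gap} of an open set $E\subset\R_+$ is a connected component $J$ of $\R_+\setminus E$ of positive length $|J|$. For a finite gap with endpoints $y_1<y_2$ we write
\[
\Delta_J\phi=\phi(y_2)-\phi(y_1),
\]
where the values are limits from $E$, and $\phi(0)=0$. Let $\sV_E$ be the orthogonal projection in $L^2(\R_+)$ which replaces a function by its mean on each finite gap, by zero on the infinite gap, and leaves it unchanged elsewhere.

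The vertical gaps of $G$ are the gaps of the sections $G_s=\{t:(s,t)\in G\}$, and $\cJ(s)$ denotes the family of finite ones. Note that a segment running from the axis up to $G$ is a finite gap. Put
\[
(\sV\varphi)(s,\cdot)=\sV_{G_s}\varphi(s,\cdot).
\]
Horizontal gaps, the families $\cJ'(t)$ and the operator $\sH$ are defined by exchanging the coordinates. Both $\sV$ and $\sH$ are orthogonal projections in $L^2$. We denote their ranges by $\cV$ and $\cH$.

A continuous function $g$ on $G$ \emph{has slopes} if there are $v\in\cV$ and $h\in\cH$ such that, in the sense of weak derivatives on $G$,
\begin{equation}\label{slopes}
\partial_1g(s,t)=\int_0^t v(s,y)\,\dd y,\qquad \partial_2g(s,t)=\int_0^s h(x,t)\,\dd x .
\end{equation}
The slopes are unique, and they are read off from $g$ as follows:
\begin{equation}\label{slopes2}
\begin{gathered}
v=h=\partial_1\partial_2g\quad\text{on }G,\\
v=\frac{\Delta_J\,\partial_1g(s,\cdot)}{|J|}\quad\text{on }J\in\cJ(s),\qquad
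h=\frac{\Delta_J\,\partial_2g(\cdot,t)}{|J|}\quad\text{on }J\in\cJ'(t).
\end{gathered}
\end{equation}
Each slope vanishes on the infinite gaps of its direction. This describes $v$ and $h$ almost everywhere when $\partial G$ has zero area. Now average alternately:
\begin{equation}\label{rn}
r_0=h-\sH v,\qquad r_1=\sV r_0,\qquad r_2=\sH r_1,\qquad r_3=\sV r_2,\quad\dots
\end{equation}
All the $r_n$ vanish on $G$. Fix $z_0\in G$ and, when the series converges in $L^2$, put
\begin{equation}\label{w}
w=v+\sum_{n=0}^\infty(-1)^nr_n,\qquad \delta=g(z_0)-\cI w(z_0).
\end{equation}
We write $v_k,r_{k,n},w_k,\delta_k$ for these objects when $g=g_k$. The index $0$ refers to the auxiliary function $g_0(z)=\mathsf E\,W(z)W(z_0)$, which is always admissible.

\begin{Thm}\label{main}
Let $G\subset\R_+^2$ be any domain.

\emph{(i)} If $g$ has slopes and
\begin{equation}\label{cond}
\sum_{n=0}^\infty\|r_n\|^2<\infty,
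\end{equation}
then the series in \eqref{w} converges. A continuous function $g$ is admissible if and only if it has slopes, satisfies \eqref{cond} and, in the case $\delta_0=0$, satisfies $\delta=0$. We have $\delta_0>0$ whenever $\overline G$ is a compact subset of $\R_+^2$.

\emph{(ii)} If $g_1,\dots,g_p$ are admissible, then
\begin{equation}\label{rnd}
\frac{\dd\mathsf P_Z}{\dd\mathsf P_W}(Z)=\exp\Big\{\zeta^\top\mathbf m-\frac12\,\mathbf m^\top A\,\mathbf m\Big\},
\end{equation}
where, with the convention $0/0=0$,
\begin{align}
A_{k,\ell}&=\langle v_k,v_\ell\rangle+\sum_{n=0}^\infty\langle r_{k,n},r_{\ell,n}\rangle+\frac{\delta_k\delta_\ell}{\delta_0},\label{A}\\
\zeta_k&=\iint v_k\,\dd Z+\sum_{n=0}^\infty(-1)^n\iint r_{k,n}\,\dd Z+\frac{\delta_k}{\delta_0}\Big(Z(z_0)-\iint w_0\,\dd Z\Big).\label{zeta}
\end{align}
The series in \eqref{zeta} converges in mean square. If the regressors are linearly independent on $G$, then $A$ is invertible, the MLE is $\widehat{\mathbf m}=A^{-1}\zeta$, and its law is $\mathcal N_p(\mathbf m,A^{-1})$.
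\end{Thm}

\begin{Rem}\label{int}
The stochastic integrals use only the observations. Let $\cL\subset L^2$ be the closed span of $\{\chi_z:z\in G\}$. For admissible regressors, the map $\chi_z\mapsto Z(z)$ extends to $\cL$ linearly and continuously in mean square. We denote the extension by $u\mapsto\iint u\,\dd Z$. We shall see that $\cV$ is the closed span of the functions $\chi_{(s',t)}-\chi_{(s,t)}$ with $[s,s']\times\{t\}\subset G$. So the integral of an element of $\cV$ is a limit of weighted sums of horizontal increments of $Z$ inside $G$, and symmetrically for $\cH$.

For a curve with $\gamma(s)\in\overline{G_s}$ we write
\[
\int y(s)\,Z(\dd s,\gamma(s))=\iint y(s)\one_{\{t<\gamma(s)\}}\,\dd Z,
\]
and likewise with the coordinates exchanged. This agrees with the line integral of \cite{bpz11,bs}, whose approximating difference quotients are the integrals of moving averages of the same integrand. Similarly, if $a\in\cV$ equals $a_J$ on each gap $J$ and vanishes off the gaps, we write its integral as $\int\sum_J a_J\,\Delta_JZ(\dd s,\cdot)$. Thus, when $\partial G$ has zero area, every term of the series in \eqref{zeta} is a line integral along $\partial G$.
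\end{Rem}

A mild assumption on the complement of $G$ makes \eqref{cond} automatic. A bounded domain is a \emph{John domain} if each of its points can be joined to a fixed centre by a curve along which the distance to the boundary is at least a fixed multiple of the length travelled. Bounded Lipschitz domains are John domains. We call $G$ \emph{regular} if there is a bounded open rectangle $B$, with sides parallel to the axes, such that
\begin{itemize}
\item $\overline G\subset B$ and $\overline B\subset\R_+^2$;
\item $\overline B\setminus G$ is the union of the pairwise disjoint closures of finitely many John domains.
\end{itemize}
Every Lipschitz domain with compact closure in $\R_+^2$ is regular. Put
\begin{equation}\label{E}
\mathcal E(g)=\iint_G(\partial_1\partial_2g)^2\,\dd s\,\dd t
+\int_0^\infty\!\sum_{J\in\cJ(s)}\frac{(\Delta_J\partial_1g)^2}{|J|}\,\dd s
+\int_0^\infty\!\sum_{J\in\cJ'(t)}\frac{(\Delta_J\partial_2g)^2}{|J|}\,\dd t,
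\end{equation}
and let $A(g)$ be the value of \eqref{A} for $g_k=g_\ell=g$.

\begin{Thm}\label{john}
Let $G$ be regular. A continuous function on $G$ is admissible if and only if it has slopes. There are constants $q<1$ and $C$, depending only on $G$ and $z_0$, such that every admissible $g$ satisfies
\begin{equation}\label{rate}
\|r_n\|\le q^n\|r_0\|,\qquad C^{-1}A(g)\le g(z_0)^2+\mathcal E(g)\le C\,A(g).
\end{equation}
Truncating all series after $n$ terms therefore changes $A$ by $O(q^n)$, and changes $\zeta$ by $O(q^n)$ in root mean square.

If $G$ is moreover a Lipschitz domain, then a continuous function $g$ is admissible if and only if its weak derivatives $\partial_1g$, $\partial_2g$, $\partial_1\partial_2g$ exist and $\mathcal E(g)<\infty$.
\end{Thm}

We turn to domains on which no series is needed. Let
\[
G_0=\{(s,t):\ t_1<t<t_2,\ \lambda(t)<s<\rho(t)\},\qquad \lambda<\rho,
\]
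be a domain with compact closure in $\R_+^2$ whose boundary has zero area. The last condition holds whenever $\lambda$ and $\rho$ are continuous. No monotonicity is assumed. Put $b=\liminf_{t\downarrow t_1}\lambda(t)$, and let $\cJ_0(s)$ be the family of finite vertical gaps of $G_0$ at $s$.

We call $J\in\cJ_0(s)$ a \emph{left gap} if $s\le\lambda(t)$ for some $t\in J\cap(t_1,t_2)$. Put $\iota_J=1$ for left gaps, $\iota_J=0$ for the others, and
\[
D_Jg=\partial_1g-\iota_J\,g/s .
\]

\begin{Thm}\label{closed}
Let $K\subset G_0$ be compact, possibly empty, and suppose that $G=G_0\setminus K$ is connected. For admissible $g_1,\dots,g_p$, the quantities in \eqref{rnd} are
\begin{align}
A_{k,\ell}={}&\frac{g_k(b,t_1)\,g_\ell(b,t_1)}{b\,t_1}
+\int_{t_1}^{t_2}\frac{\partial_2g_k(\lambda(t),t)\,\partial_2g_\ell(\lambda(t),t)}{\lambda(t)}\,\dd t\notag\\
&+\int_0^\infty\sum_{J\in\cJ_0(s)}\frac{(\Delta_JD_Jg_k)(\Delta_JD_Jg_\ell)}{|J|}\,\dd s\label{Ac}\\
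&+\iint_G\partial_1\partial_2g_k\;\partial_1\partial_2g_\ell\,\dd s\,\dd t+\iint_Kw_kw_\ell\,\dd s\,\dd t\notag
\end{align}
and
\begin{align}
\zeta_k={}&\frac{g_k(b,t_1)\,Z(b,t_1)}{b\,t_1}
+\int_{t_1}^{t_2}\frac{\partial_2g_k(\lambda(t),t)}{\lambda(t)}\,Z(\lambda(t),\dd t)\notag\\
&+\int_0^\infty\sum_{J\in\cJ_0(s)}\frac{\Delta_JD_Jg_k}{|J|}\Big[\Delta_JZ(\dd s,\cdot)-\frac{\iota_J}{s}\,\Delta_JZ(s,\cdot)\,\dd s\Big]\label{zc}\\
&+\iint_G\partial_1\partial_2g_k\,\dd Z+\iint_Kw_k\,\dd Z.\notag
\end{align}
Boundary values are limits from $G$, taken along vertical lines for $\partial_1g_k$ and along horizontal lines for $\partial_2g_k$. The restriction of $w_k$ to $K$ is determined by the slopes on $K$ alone.
\end{Thm}

By symmetry, the theorem also covers domains between two graphs over the $s$-axis.

Now let $U$ be an Ornstein--Uhlenbeck sheet. Put $\tau_\alpha(s)=\e^{2\alpha s}/(2\alpha)$ in the stationary case and $\tau_\alpha(s)=\int_0^s\e^{2\alpha x}\dd x$ in the zero start case. In both cases let $\nu_\alpha(s)=\e^{-2\alpha s}\tau_\alpha(s)$ and $\tau(s,t)=(\tau_\alpha(s),\tau_\beta(t))$. For a function $g$ on $G$ define $\widetilde g$ on $\tau(G)$ by
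\[
\widetilde g(\tau(s,t))=\sigma^{-1}\e^{\alpha s+\beta t}g(s,t).
\]

\begin{Thm}\label{ou}
Let $G$ be any domain in the parameter set of $U$. The laws of $U+g$ and $U$ on $C(G)$ are equivalent if and only if $\widetilde g$ is admissible on $\tau(G)$. If this holds for $g_1,\dots,g_p$, then $\dd\mathsf P_Z/\dd\mathsf P_U$ and the MLE are given by Theorem \ref{main} applied to $\widetilde g_k$ and $\widetilde Z$.

The geometric hypotheses of Theorems \ref{john} and \ref{closed} pass from $G$ to $\tau(G)$, where for $G$ the quadrant is replaced by the parameter set of $U$. In particular, for $G=G_0$ the matrix $A$ is obtained by polarizing
\begin{align}
\sigma^2A(g)={}&\frac{g(b,t_1)^2}{\nu_\alpha(b)\nu_\beta(t_1)}
+\int_{t_1}^{t_2}\frac{[(\partial_2+\beta)g(\lambda(t),t)]^2}{\nu_\alpha(\lambda(t))}\,\dd t
+\iint_G[(\partial_1+\alpha)(\partial_2+\beta)g]^2\,\dd s\,\dd t\notag\\
&+\int\sum_J\frac{\big[\Delta_J\big(\e^{\beta t}(\partial_1+\alpha-\iota_J/\nu_\alpha(s))g\big)\big]^2}{\Delta_J\tau_\beta}\,\dd s.\label{Aou}
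\end{align}
Here $J$ runs over the vertical gaps that are bounded above, and for the gap below $G$ the values at the lower end are taken to be zero.
\end{Thm}

\begin{Rem}
The observation set of \cite[Theorem 2.1]{bs} is the closure of a domain $G_0$ whose vertical sections are intervals too. By continuity of the paths, it carries the same information as $G_0$. Each nonempty section has just one finite gap, which runs from the axis to the lower boundary. It is a left gap for $s<b$ and not for $s>b$. With $K=\emptyset$, formulas \eqref{Ac} and \eqref{zc} become formulas (2.2) and (2.3) of \cite{bs}, term by term. The regressors allowed there are admissible, since that theorem asserts equivalence of the laws.
\end{Rem}

\begin{Rem}\label{disc}
Connectedness can be dropped as well. For any open $G\subset\R_+^2$ choose a point $z_j$ in each component. Let $e_j$ be $\chi_{z_j}$ minus the function $w$ that belongs to $\cI\chi_{z_j}$. Then $g$ is admissible if and only if it has slopes, satisfies \eqref{cond}, and the system $\langle y,e_j\rangle=g(z_j)-\cI w(z_j)$ has a solution $y\in L^2$. If $y_k$ is the solution of least norm for $g_k$, then \eqref{rnd} holds with
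\[
A_{k,\ell}=\langle w_k,w_\ell\rangle+\langle y_k,y_\ell\rangle,\qquad \zeta_k=\iint(w_k+y_k)\,\dd Z .
\]
\end{Rem}

\section{Examples}\label{sec:ex}

\begin{Ex}
Let $U$ be the stationary Ornstein--Uhlenbeck sheet, $p=1$, $g_1\equiv1$ and $G=G_0$. Let $l_1$ and $l_2$ be the lengths of the projections of $G$ on the $s$-axis and the $t$-axis. Since $\nu_\alpha=1/(2\alpha)$, formula \eqref{Aou} gives
\[
\frac1{\operatorname{Var}\widehat m}=\frac{\alpha\beta}{\sigma^2}\bigg(4+2\alpha l_1+2\beta l_2+\alpha\beta|G|+2\alpha\int\sum_J\tanh\frac{\beta|J|}{2}\,\dd s\bigg),
\]
where the sum is over the bounded vertical gaps. The last term is the contribution of the bays. Without it the expression is the one given by \cite{bs}.
\end{Ex}

\begin{Ex}
We evaluate the hole terms of Theorem \ref{closed}. Disjoint holes contribute separately. If $K$ is a rectangle with sides parallel to the axes, then $r_1=0$ on $K$, and
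\[
\iint_Kw^2=\iint_K(v^2+h^2)-\frac1{|K|}\Big(\iint_Kv\Big)^2 .
\]

Let $K$ be a filled ellipse in any position. Rescale $s$ and $t$ affinely to variables $x$ and $y$ that range over $[-1,1]$ on $K$. Then $K$ is the image of the unit disc under $\xi\mapsto(\xi\cdot e,\xi\cdot e')$, for unit vectors $e,e'$ at an angle $\vartheta\in(0,\pi)$. Let $P_n$ be the Chebyshev polynomials of the second kind. By Logan and Shepp \cite{ls}, the functions $X_n=|K|^{-1/2}P_n(x)$ and $Y_n=|K|^{-1/2}P_n(y)$ are orthonormal bases of the functions of $x$ and of $y$ in $L^2(K)$, with $\langle X_n,Y_j\rangle=0$ for $j\ne n$ and
\[
\varrho_n=\langle X_n,Y_n\rangle=\frac{\sin(n+1)\vartheta}{(n+1)\sin\vartheta}.
\]
By \eqref{slopes2}, the numbers $a_n=\iint_KvX_n$ and $b_n=\iint_KhY_n$ are integrals of $\partial_1g$ and $\partial_2g$ along $\partial K$. For admissible $g$ we have $a_0=b_0$. On $K$ we get $r_0=\sum_{n\ge1}(b_n-\varrho_na_n)Y_n$, and each averaging multiplies the $n$th coefficient by $\varrho_n$. Summing the geometric series gives
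\begin{gather*}
w=a_0X_0+\sum_{n\ge1}\frac{(a_n-\varrho_nb_n)X_n+(b_n-\varrho_na_n)Y_n}{1-\varrho_n^2}\quad\text{on }K,\\
\iint_Kw^2=a_0^2+\sum_{n\ge1}\frac{a_n^2-2\varrho_na_nb_n+b_n^2}{1-\varrho_n^2}.
\end{gather*}
With Theorem \ref{closed} this gives, for instance, the MLE on an annulus. For a circular hole $\max_{n\ge1}|\varrho_n|=1/3$.
\end{Ex}

\begin{Ex}
The smoothness assumed in \cite{bs} does not ensure admissibility on a domain with a hole. Let $G=(1,5)^2\setminus\{|s-3|+|t-3|\le1\}$, and use the coordinates $x=s-2$, $y=t-3$ centred at the left corner of the hole. Let $\mu(x)=|\log x|^{-1/2}$, and let $\eta$ be smooth, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Near the corner put
\[
g=\int_0^x\mu(\xi)\,\eta\big(\mu(\xi)/y^2\big)\,\dd\xi\quad\text{if }x,y>0,\qquad g=0\quad\text{otherwise},
\]
and multiply by a smooth cutoff equal to $1$ near the corner.

Then $g$ is smooth in $G$. The derivatives $\partial_1g$, $\partial_2g$ and $\partial_1\partial_2g$ extend continuously to $\overline G$, because at the corner they are $O(\mu(x))$, $O(xy)$ and $O(y)$. For small $x>0$, the gap across the hole has $|J|=2x$ and $\Delta_J\partial_1g=\mu(x)$. Since $\int_0\dd x/(x|\log x|)$ diverges, $\mathcal E(g)=\infty$. By Theorem \ref{john}, the laws of $W+mg$, $m\in\R$, are pairwise singular.
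\end{Ex}

\begin{Ex}
Theorem \ref{john} needs some assumption on the domain. With $x=s-2$ and $y=t-2$, remove from $(1,3)^2$ the cusp $K=\{0\le x\le1/4,\ |y-x|\le x^2\}$, and take $z_0$ to its left. For a nonzero $\eta\in C_c^\infty(1,2)$ and small $\epsilon>0$ put
\[
\varphi=\one_K\big(\eta(x/\epsilon)-\eta(y/\epsilon)\big),\qquad g=\cI\varphi|_G .
\]
Then $g(z_0)=0$. Since $\varphi\in\cV+\cH\subset\cL$, we have $A(g)=\|\varphi\|^2$.

The support of $\varphi$ has area $O(\epsilon^3)$. On it $\varphi=(x-y)\eta'(x/\epsilon)/\epsilon+O(\epsilon^2)$, and the same holds with $\eta'(y/\epsilon)$. Hence $A(g)$ is of exact order $\epsilon^5$. The mean of $x-y$ is $0$ on the vertical gaps and $O(\epsilon^3)$ on the horizontal gaps concerned. So the slopes $\sV\varphi$ and $\sH\varphi$ are $O(\epsilon^2)$, and $\mathcal E(g)=O(\epsilon^7)$. Thus \eqref{rate} fails, although Theorem \ref{main} still applies.
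\end{Ex}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{main}}

We use two classical results.

\emph{The Cameron--Martin theorem} \cite[Section 2.4]{bog}, applied to $W|_G$. A function $g$ is admissible if and only if $g=\cI\varphi$ on $G$ for some $\varphi\in L^2$. In that case there is exactly one $u\in\cL$ with $g=\cI u$ on $G$, namely the projection of $\varphi$ on $\cL$, and
\[
\frac{\dd\mathsf P_{W+g}}{\dd\mathsf P_W}(Z)=\exp\Big\{\iint u\,\dd Z-\frac12\|u\|^2\Big\}.
\]

\emph{Von Neumann's theorem} \cite[Theorem 13.7]{vn}. For orthogonal projections $P$ and $Q$, the products $P,\ QP,\ PQP,\dots$ converge strongly to the projection on $\ran P\cap\ran Q$.

Let $\Pi$ be the projection on the closure of $\cV+\cH$, so that $\ker\Pi=\ker\sV\cap\ker\sH$. Steps 1--3 hold for every open set $G$.

\medskip\noindent\emph{Step 1: slopes.}
For open $E\subset\R_+$, the range of $\sV_E$ is the closed span of the indicators $\one_{(0,t]}$, $t\in E$. Indeed, $\sV_E$ fixes these indicators. Suppose that $\psi=\sV_E\psi$ is orthogonal to all of them. Then the primitive $\int_0^t\psi$ vanishes on $\overline E\cup\{0\}$, a set which contains the finite endpoints of all gaps and all points outside the gaps. The primitive is affine on the finite gaps and constant on the infinite one. So it vanishes identically, and $\psi=0$.

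Apply this to the sections of $G$. The endpoints of the gap through a point are Borel functions of that point, being infima and suprema over rational coordinates, so the operators $\sV$ and $\sH$ are well defined. If $a\in\cV$ and $\int_0^ta(s,y)\dd y=0$ almost everywhere on $G$, then for almost every $s$ this holds for all $t\in G_s$, and so $a=0$. Hence slopes are unique.

For $\varphi\in L^2$ and $(s,t)\in G$ we have $\int_0^t\varphi(s,y)\dd y=\int_0^t\sV\varphi(s,y)\dd y$ for almost every $s$, and symmetrically for $\sH$. Therefore
\begin{equation}\label{a1}
\cI\varphi|_G\ \text{ has slopes }\ v=\sV\varphi,\quad h=\sH\varphi .
\end{equation}
In particular, $\Pi\varphi=0$ if and only if $\cI\varphi$ is locally constant on $G$.

The functions $\chi_{(s',t)}-\chi_{(s,t)}$ with $[s,s']\times\{t\}\subset G$ lie in $\cV$. If $a\in\cV$ is orthogonal to all of them, then $\partial_1\cI a=0$ on $G$, and so $a=0$. This proves the claim made in Remark \ref{int}.

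\medskip\noindent\emph{Step 2: the series for an admissible function.}
Let $g=\cI\varphi$ on $G$. Put $P_n=\sH$ for even $n$ and $P_n=\sV$ for odd $n$, and define
\[
\varphi_0=(I-\sV)\varphi,\qquad\varphi_{n+1}=(I-P_n)\varphi_n .
\]
By \eqref{a1}, $P_0\varphi_0=r_0$. For $n\ge1$ we have $P_n\varphi_{n-1}=0$, so $P_n\varphi_n=-P_nP_{n-1}\varphi_{n-1}$. By induction, $P_n\varphi_n=(-1)^nr_n$. Telescoping and Pythagoras' theorem give
\[
\varphi-\varphi_N=v+\sum_{n<N}(-1)^nr_n,\qquad
\|\varphi\|^2-\|\varphi_N\|^2=\|v\|^2+\sum_{n<N}\|r_n\|^2 .
\]
By von Neumann's theorem, $\varphi_N\to(I-\Pi)\varphi$. Hence the series in \eqref{w} converges, and
\begin{equation}\label{a2}
w=\Pi\varphi,\qquad\|w\|^2=\|v\|^2+\sum_{n=0}^\infty\|r_n\|^2 .
\end{equation}
So every admissible function has slopes and satisfies \eqref{cond}.

\medskip\noindent\emph{Step 3: the converse.}
Suppose that $g$ has slopes and satisfies \eqref{cond}. The operator $S=\sH\sV$ on $\cH$ is self-adjoint with $0\le S\le I$. From $r_{2j}=S^jr_0$ and $r_{2j+1}=\sV S^jr_0$ we get $\|r_n\|^2=\langle S^nr_0,r_0\rangle$. Thus \eqref{cond} says that $(1-x)^{-1}$ is integrable against the spectral measure of $r_0$. Hence $r_0=(I-S)^{1/2}y$ for some $y\in\cH$, and for all $a\in\cH$,
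\[
|\langle r_0,a\rangle|\le\|y\|\,\langle(I-S)a,a\rangle^{1/2}=\|y\|\,\|(I-\sV)a\| .
\]
So $(I-\sV)a\mapsto\langle r_0,a\rangle$ is a well defined bounded functional on a subspace of $\cV^\perp$. By the Riesz theorem there is $\psi\in\cV^\perp$ with $\langle\psi,a\rangle=\langle r_0,a\rangle$ for all $a\in\cH$, that is, $\sH\psi=r_0$.

The function $\varphi=v+\psi$ satisfies $\sV\varphi=v$ and $\sH\varphi=h$. By Step 2 the series in \eqref{w} converges to $w=\Pi\varphi$, and $\sV w=v$, $\sH w=h$. By \eqref{a1} the continuous function $g-\cI w$ has zero gradient on $G$, so it is locally constant.

\medskip\noindent\emph{Step 4: the constant.}
The space $\cL^\perp$ consists of the $\varphi$ with $\cI\varphi=0$ on $G$. Since $G$ is connected, Step 1 shows that this means $\Pi\varphi=0$ and $\langle\varphi,\chi_{z_0}\rangle=0$. As $g_0=\cI\chi_{z_0}$, we obtain
\[
\cL=\ran\Pi\oplus\R e,\qquad e=(I-\Pi)\chi_{z_0}=\chi_{z_0}-w_0 .
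\]
The function $\cI e$ is constant on $G$, with value $\langle e,\chi_{z_0}\rangle=\|e\|^2=\delta_0$.

Let $g$ be as in Step 3, so that $g=\cI w+\delta$ on $G$. If $\delta_0>0$ or $\delta=0$, then
\begin{equation}\label{a3}
u=w+\frac{\delta}{\delta_0}\,e
\end{equation}
lies in $\cL$ and satisfies $\cI u=g$ on $G$. So $g$ is admissible. Conversely, if $\delta_0=0$ and $g$ is admissible, then $u\in\cL=\ran\Pi$. By \eqref{a2} we get $u=w$, and hence $\delta=0$.

If $\overline G$ is compact in $\R_+^2$, the function $g\equiv1$ is admissible, being the restriction of an element of $C_c^\infty(\R_+^2)$. It has $w=0$ and $\delta=1$, so $\delta_0>0$. This proves (i).

For a general open set the same argument gives $\cL=\ran\Pi\oplus\overline{\operatorname{span}}\{e_j\}$. For $y\in\ker\Pi$ the function $\cI y$ equals $\langle y,e_j\rangle$ on the $j$th component. Together with Step 3, this proves Remark \ref{disc}.

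\medskip\noindent\emph{Step 5: the estimator.}
Let $u_k$ be the function \eqref{a3} for $g_k$. The Cameron--Martin theorem gives \eqref{rnd} with
\begin{equation}\label{a4}
A_{k,\ell}=\langle u_k,u_\ell\rangle,\qquad\zeta_k=\iint u_k\,\dd Z .
\end{equation}
Formula \eqref{A} follows from \eqref{a3} and the polarized form of \eqref{a2}. Formula \eqref{zeta} follows from \eqref{a3}, \eqref{w} and the mean square continuity of the integral.

If the $g_k$ are linearly independent on $G$, so are the $u_k$, and their Gram matrix $A$ is invertible. The exponent in \eqref{rnd} is then maximal at $A^{-1}\zeta$. Finally $\zeta_k=(A\mathbf m)_k+\iint u_k\,\dd W$, so $\zeta$ has law $\mathcal N_p(A\mathbf m,A)$. \qed

\subsection{Proof of Theorem \ref{john}}

We use the following theorem of Acosta, Dur\'an and Muschietti \cite{adm}. For a bounded John domain $\omega\subset\R^2$ there is a constant $c_\omega$ such that every $f\in L^2(\omega)$ with mean zero can be written as
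\begin{equation}\label{div}
f=\partial_1F_1+\partial_2F_2,\qquad F_1,F_2\in H_0^1(\omega),\qquad\|\nabla F\|_{L^2(\omega)}\le c_\omega\|f\|_{L^2(\omega)} .
\end{equation}
The boundary of a John domain has zero area, because the John condition prevents it from having a point of density.

Write $\overline B\setminus G=\overline\omega_0\cup\dots\cup\overline\omega_N$, where $\overline\omega_0$ contains $\partial B$. Let $\mathcal M$ be the space of functions in $L^2$ that vanish on $G$ and have zero integral over each of $\omega_1,\dots,\omega_N$. For $j\ge1$, a gap that meets $\overline\omega_j$ is contained in it. So $\sV$ and $\sH$ fix the indicators of these sets. They also fix $L^2(G)$. Being self-adjoint, they leave $\mathcal M$ invariant.

\medskip\noindent\emph{Step 1: if $g$ has slopes, then $r_0\in\mathcal M$.}
We know that $r_0=h-v=0$ on $G$. Fix $j\ge1$. The set $G\cup\overline\omega_j$ is open, so we can choose $\theta\in C_c^\infty(G\cup\overline\omega_j)$ equal to $1$ near $\overline\omega_j$. Its first derivatives belong to $C_c^\infty(G)$. Integrating by parts and using \eqref{slopes},
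\[
\iint_{\omega_j}r_0=\iint_{\omega_j}(h-v)=\iint\theta\,(h-v)=\iint_G\big(\partial_2\theta\,\partial_1g-\partial_1\theta\,\partial_2g\big)=0 .
\]

\medskip\noindent\emph{Step 2: contraction on $\mathcal M$.}
Let $a\in\cV\cap\mathcal M$ and $a'=\sH a$. On each $\omega=\omega_j$ we have $\partial_2a=0$ and $\partial_1a'=0$ in the sense of distributions. Let $\bar a$ be the mean of $a$ on $\omega$, and apply \eqref{div} to $f=a-\bar a$. Then
\[
\|a-\bar a\|_{L^2(\omega)}^2=\iint_\omega a\,(\partial_1F_1+\partial_2F_2)=\iint_\omega(a-a')\,\partial_1F_1 ,
\]
and therefore
\[
\|a-\bar a\|_{L^2(\omega)}\le c_\omega\|a-a'\|_{L^2(\omega)} .
\]
For $j\ge1$ we have $\bar a=0$.

For $j=0$, let $B'$ be the strip of $B$ lying to the right of all of $\overline G$, and $B''$ the strip lying below all of $\overline G$. Both are contained in $\overline\omega_0$. The vertical gaps through $B'$ are infinite, so $a=0$ on $B'$. Thus $\bar a^2|B'|\le\|a-\bar a\|_{L^2(\omega_0)}^2$. Outside $B$, the function $a$ can be nonzero only directly below $B$. There it is constant on vertical lines, with the same values as on $B''$. So its norm outside $B$ is at most a constant times $\|a\|_{L^2(\omega_0)}$.

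Adding these estimates gives $\|a\|\le c\,\|a-\sH a\|$ with $c>1$ depending only on $G$ and $B$. Hence
\[
\|\sH a\|^2=\|a\|^2-\|a-\sH a\|^2\le(1-c^{-2})\|a\|^2 .
\]
The same argument applies to $\sV$ on $\cH\cap\mathcal M$. With Step 1 we obtain $q<1$ such that $\|r_{n+1}\|\le q\|r_n\|$ for every $g$ that has slopes. So \eqref{cond} holds. Since $\delta_0>0$, Theorem \ref{main} shows that $g$ is admissible.

\medskip\noindent\emph{Step 3: the remaining assertions.}
As $\partial G$ has zero area, \eqref{slopes2} gives $\mathcal E(g)\le\|v\|^2+\|h\|^2\le2\mathcal E(g)$. We have $A(g)=\|u\|^2$, while $v=\sV u$, $h=\sH u$ and $g(z_0)=\langle u,\chi_{z_0}\rangle$. This gives the last inequality in \eqref{rate}. The opposite one follows from $A(g)=\|w\|^2+\delta^2/\delta_0$ and
\[
\|w\|^2\le\|v\|^2+\frac{(\|v\|+\|h\|)^2}{1-q^2},\qquad|\delta|\le|g(z_0)|+\|\chi_{z_0}\|\,\|w\| .
\]
Truncation changes each $w_k$ and $\delta_k$ by $O(q^n)$, which gives the error bounds.

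Let $G$ be Lipschitz. Its boundary is a finite union of Lipschitz graphs. By the area formula, almost every vertical line meets $\partial G$ in finitely many points, at each of which the boundary has a nonvertical tangent. So $G_s$ is a finite union of intervals separated by gaps of positive length. If $\partial_1\partial_2g\in L^2(G)$, then for almost every $s$ the function $\partial_1g(s,\cdot)$ is absolutely continuous on each of these intervals, up to the endpoints. The function $v$ defined by \eqref{slopes2} then satisfies \eqref{slopes}, and the same holds for $h$. Both are square integrable exactly when $\mathcal E(g)<\infty$. \qed

\subsection{Proof of Theorem \ref{closed}}

If $\phi(s)=\int_0^s\psi$ with $\psi\in L^2(\R_+)$, then $\phi(s)^2/s$ tends to zero at $0$ and at $\infty$. Also $(\phi'-\phi/s)^2=\phi'^2-(\phi^2/s)'$. Hence
\begin{equation}\label{hardy}
\int_x^\infty\Big(\phi'-\frac\phi s\Big)^2\dd s=\int_x^\infty\phi'^2\,\dd s+\frac{\phi(x)^2}{x},\qquad x>0 .
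\end{equation}
Letting $x\to0$, we see that the map
\[
\varphi\mapsto\varphi^*,\qquad\varphi^*(s,t)=\varphi(s,t)-\frac1s\int_0^s\varphi(x,t)\,\dd x,
\]
is an isometry of $L^2$. With $f=\cI\varphi$, the primitives of $\varphi(s,\cdot)$ and $\varphi^*(s,\cdot)$ are $\partial_1f(s,\cdot)$ and $\partial_1f(s,\cdot)-f(s,\cdot)/s$.

\medskip\noindent\emph{Step 1: a quadratic form.}
Suppose first that $K=\emptyset$, so that $G=G_0$. Put
\[
F=(t_1,t_2),\qquad L_s=\{t\in F:\lambda(t)<s\},\qquad R_s=\{t\in F:\rho(t)>s\}.
\]
These sets are open, $L_s\cup R_s=F$ and $L_s\cap R_s=G_s$. Define a bounded quadratic form on $L^2$ by
\[
Q(\varphi)=\int_0^\infty\Big(\|\sV_{R_s}\varphi(s,\cdot)\|^2+\|\sV_{L_s}\varphi^*(s,\cdot)\|^2-\|\sV_F\varphi(s,\cdot)\|^2\Big)\dd s,
\]
where the norms are those of $L^2(\R_+)$. We also write $Q$ for the associated bilinear form.

Let $z=(x,y)\in G$. Then
\[
\chi_z(s,\cdot)=\one_{\{s\le x\}}\one_{(0,y]},\qquad\chi_z^*(s,\cdot)=-\frac xs\,\one_{\{s>x\}}\one_{(0,y]} .
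\]
Moreover $y\in F$, $y\in R_s$ for $s\le x$, and $y\in L_s$ for $s>x$. So each of the three projections fixes the function it acts on, and each of the three terms of $Q(\chi_z,\varphi)$ equals $\langle\chi_z,\varphi\rangle$. It follows that
\begin{equation}\label{rep}
Q(\psi,\varphi)=\langle\psi,\varphi\rangle,\qquad\psi\in\cL,\quad\varphi\in L^2 .
\end{equation}

\medskip\noindent\emph{Step 2: evaluation of $Q$.}
If $E\subset\R_+$ is open with null boundary and $\phi$ is the primitive of $\psi$, then
\begin{equation}\label{oned}
\|\sV_E\psi\|^2=\int_E\psi^2+\sum_J\frac{(\Delta_J\phi)^2}{|J|},
\end{equation}
where the sum is over the finite gaps of $E$.

The open sets $L_s$ and $R_s$ cover $F$. So a boundary point in $F$ of either set lies in the other one, and is a boundary point of $G_s$. Hence \eqref{oned} applies to both sets for almost every $s$.

Consider first the three integrals arising from \eqref{oned}, and integrate them in $s$ for fixed $t\in F$. By \eqref{hardy} with $\phi=\partial_2f(\cdot,t)$,
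\[
\int_0^{\rho(t)}\!\varphi^2\,\dd s+\int_{\lambda(t)}^\infty(\varphi^*)^2\,\dd s-\int_0^\infty\!\varphi^2\,\dd s
=\int_{\lambda(t)}^{\rho(t)}\varphi^2\,\dd s+\frac{\partial_2f(\lambda(t),t)^2}{\lambda(t)} .
\]

Next consider the sums over gaps. A subinterval of $F$ that misses $G_s$ lies in one of $L_s,R_s$ and misses the other, because it is connected. With the observation on boundary points, this identifies the gaps whose endpoints both lie in $F$. Those of $L_s$ are the left gaps of $G_s$, and those of $R_s$ are the other gaps of $G_s$. It remains to consider the gaps that start at $0$.
\begin{itemize}
\item If $s<b$, then $L_s$ misses an interval $(t_1,t_1+\epsilon)$. So the first gap of $R_s$ is $(0,t_1]$. The first gap of $L_s$ is that of $G_s$, and if it is finite it is a left gap.
\item If $s>b$, then $\inf L_s=t_1$. So the first gap of $L_s$ is $(0,t_1]$. The first gap of $R_s$ is that of $G_s$, and it is not a left gap.
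\end{itemize}
The only finite gap of $F$ is $(0,t_1]$. So the three sums add up to $\sum_{J\in\cJ_0(s)}(\Delta_JD_Jf)^2/|J|$ plus a remainder. The remainder is zero for $s<b$, and for $s>b$ it is
\[
\frac1{t_1}\Big[\Big(\partial_1f(s,t_1)-\frac{f(s,t_1)}s\Big)^2-\partial_1f(s,t_1)^2\Big].
\]
By \eqref{hardy} its integral is $f(b,t_1)^2/(b\,t_1)$. Altogether,
\begin{equation}\label{Q}
Q(\varphi)=\frac{f(b,t_1)^2}{b\,t_1}+\int_{t_1}^{t_2}\frac{\partial_2f(\lambda(t),t)^2}{\lambda(t)}\,\dd t
+\int_0^\infty\!\sum_{J\in\cJ_0(s)}\!\frac{(\Delta_JD_Jf)^2}{|J|}\,\dd s+\iint_{G_0}\varphi^2 .
\end{equation}

The function $f$ is continuous, $\partial_1f$ is continuous on almost every vertical line, and $\partial_2f$ is continuous on almost every horizontal line. So the right side of \eqref{Q} depends only on $f|_{G_0}$, and $Q$ vanishes on $\cL^\perp$. Write $\varphi=u+\psi$ with $u\in\cL$ and $\psi\in\cL^\perp$. By \eqref{rep},
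\[
Q(\varphi)=\|u\|^2+2\langle u,\psi\rangle+Q(\psi)=\|u\|^2 .
\]
In view of \eqref{a4}, this proves \eqref{Ac} for $K=\emptyset$.

\medskip\noindent\emph{Step 3: holes.}
Let $K\ne\emptyset$. From now on $\cL,\sV,\sH,\Pi$ refer to $G=G_0\setminus K$. Put
\[
\mathcal N_0=\{\varphi:\cI\varphi=0\text{ on }G_0\},\qquad\mathcal N_K=\{\varphi:\cI\varphi=0\text{ outside }K\}.
\]
Elements of $\mathcal N_0$ vanish on $G_0$, and elements of $\mathcal N_K$ vanish outside $K$. So these spaces are orthogonal, and both lie in $\cL^\perp$.

Choose $\theta\in C_c^\infty(G_0)$ equal to $1$ near $K$. By Leibniz' rule, multiplication by $\theta$ preserves $\cI L^2$. If $f=\cI\varphi$ vanishes on $G$, then $(1-\theta)f$ vanishes on $G_0$ and $\theta f$ vanishes outside $K$. Hence $\cL^\perp=\mathcal N_0\oplus\mathcal N_K$.

Every gap of $G$ is contained in $K$ or is disjoint from it. So $\sV$, $\sH$ and $\Pi$ commute with multiplication by $\one_K$. In particular $\one_Kw$ is determined by $\one_Kv$ and $\one_Kh$. We claim that
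\[
\mathcal N_K=L^2(K)\cap\ker\Pi .
\]
The inclusion from left to right follows from \eqref{a1}. For the other one, note that $\R_+^2\setminus K$ is connected, since each of its components meets the connected set $G$. On $L^2(K)$ its averaging operators coincide with $\sV$ and $\sH$. So for $\varphi\in L^2(K)\cap\ker\Pi$, the function $\cI\varphi$ is constant outside $K$ by \eqref{a1}. It vanishes near the axes, which proves the claim.

The projection of $\varphi$ on $\mathcal N_K$ is therefore $\one_K(\varphi-\Pi\varphi)$. By Step 2, $Q(\varphi)$ is the squared norm of the projection of $\varphi$ on $\mathcal N_0^\perp$. Thus the projection $u$ of $\varphi$ on $\cL$ satisfies
\[
\|u\|^2=Q(\varphi)-\iint_K\varphi^2+\iint_Kw^2 .
\]
Substituting \eqref{Q} and polarizing gives \eqref{Ac}.

\medskip\noindent\emph{Step 4: the statistic.}
Apply \eqref{Ac} with $g_\ell=\cI\varphi|_G$ for an arbitrary $\varphi\in L^2$. The left side is $\langle u_k,\varphi\rangle$. Put $a_J=\Delta_JD_Jg_k/|J|$, and let $a\in\cV$ equal $a_J$ on each $J\in\cJ_0(s)$ and zero elsewhere. Writing each term on the right as an inner product with $\varphi$, we find
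\begin{align*}
u_k={}&\frac{g_k(b,t_1)}{b\,t_1}\,\chi_{(b,t_1)}+\frac{\partial_2g_k(\lambda(t),t)}{\lambda(t)}\,\one_{\{t\in F,\ s<\lambda(t)\}}\\
&+a-\int_0^\infty\sum_{J\in\cJ_0(x)}\iota_Ja_J\,\one_{(0,x]\times J}\,\frac{\dd x}{x}+\one_G\,\partial_1\partial_2g_k+\one_Kw_k .
\end{align*}
The integral converges in $L^2$, since its integrand has norm at most $x^{-1/2}\|a(x,\cdot)\|$ and vanishes for $x$ outside a compact subset of $\R_+$. Every summand belongs to $\cL$. Integrating against $Z$ and using Remark \ref{int} gives \eqref{zc}. \qed

\subsection{Proof of Theorem \ref{ou}}

The field $\sigma\e^{-\alpha s-\beta t}W(\tau(s,t))$ has covariance \eqref{ou1} in the stationary case, and the covariance of \eqref{ou2} in the zero start case. The map $\tau$ is a diffeomorphism onto an open subset of $\R_+^2$. So $g\mapsto\widetilde g$ is a linear bijection from $C(G)$ to $C(\tau(G))$, measurable in both directions, and it turns \eqref{model} into $\widetilde Z=\sum_km_k\widetilde g_k+W$ in law. Equivalence and likelihood ratios are preserved by such a map. This proves the first part.

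The map $\tau$ acts on each coordinate separately, is increasing in each, and is bi-Lipschitz on compact rectangles. Hence it preserves rectangles with sides parallel to the axes, John domains, null sets, the form of $G_0$ and the property of being a left gap.

Finally, write $(x,y)=\tau(s,t)$. Then $\dd x=\e^{2\alpha s}\dd s$ and $\dd y=\e^{2\beta t}\dd t$, and
\begin{alignat*}{2}
\sigma\,\partial_1\widetilde g&=\e^{-\alpha s+\beta t}(\partial_1+\alpha)g,\qquad&
\sigma\,\widetilde g/x&=\e^{-\alpha s+\beta t}g/\nu_\alpha(s),\\
\sigma\,\partial_2\widetilde g&=\e^{\alpha s-\beta t}(\partial_2+\beta)g,\qquad&
\sigma\,\partial_1\partial_2\widetilde g&=\e^{-\alpha s-\beta t}(\partial_1+\alpha)(\partial_2+\beta)g .
\end{alignat*}
The finite vertical gaps of $\tau(G)$ are the images of the vertical gaps of $G$ that are bounded above. Substitution in \eqref{Ac} gives \eqref{Aou}. \qed

\end{document}
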